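# Functional iteration methods for matrix equations arising in queueing problems: a final correction in place of a special starting approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be the minimal nonnegative solution of the equation $X=\sum_{i\ge0}X^iA_i$ associated with an M/G/1 type Markov chain. Favati and Meini bounded the rate of functional iterations whose starting matrix shares $h$ eigenvalues and left eigenvectors with $G$, under the hypothesis that the iteration converges. We show that their starting matrix can lead to divergence. We then obtain the same rate with no special starting matrix, by iterating from the null matrix, where convergence is guaranteed, and applying one correction of rank at most $h$ to the last iterate. We assume that $\sum A_i$ is irreducible, that $\det(zI-\sum z^iA_i)\not\equiv0$, and that the $h$ eigenvalues include those of modulus one. Null recurrent chains, defective eigenvalues and the iterations of Bini, Latouche and Meini are covered.

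If $\sum z^iA_i$ has radius of convergence greater than one, the bound of Favati and Meini is attained for almost every starting matrix near $G$ that shares the given eigenpairs. If, in addition, $G$ has no eigenvalue of modulus one apart from a simple eigenvalue 1, the eigenpairs need not be known: a fixed number of partial Newton steps at the end yields the same bound.

## 1 Introduction

A large class of queueing models leads to Markov chains of M/G/1 type, whose transposed transition matrix has the block Hessenberg form

$$\begin{pmatrix} B_1&A_0&&\\ B_2&A_1&A_0&\\ B_3&A_2&A_1&\ddots\\ \vdots&\vdots&\ddots&\ddots\end{pmatrix}.$$

The blocks are nonnegative $k\times k$ matrices, and $\sum_{i\ge 0}A_i$ is column stochastic. The invariant vector and several performance measures are obtained [10] from the minimal nonnegative solution $G$ of

$$X=A(X),\qquad A(z)=\sum_{i\ge0}z^iA_i.\tag{1}$$

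Whenever a power series is evaluated at a matrix, the powers of the matrix are placed on the left of the coefficients.

Besides quadratically convergent algorithms [2], [6], a common way to solve (1) is the functional iteration

$$X_{n+1}=F(X_n),\qquad F(X)=K(X)(I-H(X))^{-1},\tag{2}$$

where $A(z)=K(z)+zH(z)$ and the series $K$, $H$ have nonnegative coefficients. The choice $H=O$ gives the natural iteration, and $K=A_0$ gives the U-based iteration. Bini, Latouche and Meini [3] obtained faster methods within the larger family

$$X_{n+1}=\sum_{\ell=0}^qX_{n+1}^\ell A^{(\ell)}(X_n),\qquad A(z)=\sum_{\ell=0}^qz^\ell A^{(\ell)}(z),\tag{3}$$

where the series $A^{(\ell)}(z)=\sum_iz^iA^{(\ell)}_i$ have nonnegative coefficients. The methods (2) correspond to $q\le1$.

The speed of these methods depends on $X_0$. Meini [8] showed that a stochastic $X_0$ removes from the error the contribution of the eigenvalue 1 of $G$; see also [5]. Favati and Meini [4] considered starting matrices such that

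$$\mathbf w_i^tX_0=\lambda_i\mathbf w_i^t,\qquad i=1,\dots,h,\tag{4}$$

where $\lambda_1=1,\lambda_2,\dots,\lambda_k$ are the eigenvalues of $G$ and $\mathbf w_1^t,\dots,\mathbf w_h^t$ are independent left eigenvectors. They proved [4, Theorems 2 and 3] that, *if the sequence (2) converges to $G$*, then its rate satisfies

$$\limsup_n\|G-X_n\|^{1/n}\le\max_{i>h}\rho(Q(\lambda_i)).\tag{5}$$

Here $\rho$ is the spectral radius, and $Q(z)$ is a matrix function recalled in Section 2. Starting matrices that share the eigenvalue 1 have since been analyzed for the family (3) in [3], and for the square root of a singular M-matrix in [1]. To our knowledge, (5) remains the best result of this kind for general $h$.

A matrix satisfying (4) may have negative entries. For this reason only local convergence is guaranteed in [4], unless nonnegativity can be enforced by linear programming, and $I-H(X_n)$ may be singular. In Section 4 we exhibit a positive recurrent chain for which the starting matrix recommended in [4] makes the natural iteration diverge. A further drawback is that $h$ must be chosen, and the eigenpairs computed, before the iteration begins.

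In this paper we prove that the rate (5) can be obtained without condition (4) and without assuming convergence. We suppose throughout that

$$A(1)\text{ is irreducible},\qquad \det(zI-A(z))\not\equiv0,\tag{6}$$

and that the $h$ selected eigenvalues include all those of modulus 1. The results are the following.

– For each method (3) started from $X_0=O$, a single correction of rank at most $h$ turns $X_n$ into an approximation whose error satisfies (5). The correction uses the same spectral data as (4), costs $O(k^3)$ operations, and is defined for all large $n$. No assumption on the drift or on the Jordan structure of $G$ is needed. The same holds for the other convergent sequences specified in Section 2 (Theorem 2 and Corollary 7).

– If $G$ is stochastic and the U-based iteration is started from $O$, then, once the error is below an explicit threshold, the correction multiplies it by at most $\frac32\|G^{n+1}P\|$. Here $P$ is the spectral projector of $G$ for $\lambda_{h+1},\dots,\lambda_k$ (Theorem 3 and Corollary 7).

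– If $A(z)$ has radius of convergence greater than 1, then for the methods (2) the inequality (5) is an equality for almost every $X_0$ near $G$ that agrees with $G$ on the left invariant subspace of the selected eigenvalues (Theorem 4).

– If $A(z)$ has radius of convergence greater than 1, and $G$ has no eigenvalue of modulus 1 apart from a simple eigenvalue 1, then no eigenpair other than the trivial one has to be supplied. A number of partial Newton steps independent of $n$, applied at the end, gives the bound (5) (Theorem 8).

Since the sequence $X_n$ does not depend on the selected eigenvalues, one run serves all values of $h$.

The error recursion that we use, and its block triangular form, come from [8], [4], [3]. What is new is the use of this recursion to estimate one spectral component of the error when the others do not vanish, together with corrections that remove the slow components without damaging the fast ones.

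Related ideas occur elsewhere. In simultaneous iteration each eigenvector converges at its own rate [13], and the practice of adjusting the last iterate to a stochastic matrix is old [10]. The closest work in spirit is that of Li and Meini [7]. For quadratic equations with several eigenvalues on the unit circle, they show that cyclic reduction converges on the invariant subspace of the inner eigenvalues, and they recover the rest of $G$ afterwards. Restricting Newton's method to a slow subspace is an idea of Shroff and Keller [12].

Section 2 estimates the spectral components of the error. Section 3 analyzes the two corrections, and Section 4 contains two examples.

## 2 Convergence rate of the spectral components

We write $\|\cdot\|$ for the 1-norm and $\mathbf e$ for the vector of ones, and we set $E_n=G-X_n$. Recall that $\|G\|\le1$.

A sequence satisfying (3) is called *admissible* if it converges to $G$ and there is $\tau\ge1$ such that $\sum_i\tau^i\|A_i\|<\infty$ and $\|X_n\|\le\tau$ for all large $n$. The following sequences are admissible.

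1. The sequence started from $X_0=O$, where $X_{n+1}$ is the minimal nonnegative solution of (3); compare [3, Theorem 6]. Indeed, if $O\le X_n\le G$ then $\sum_\ell G^\ell A^{(\ell)}(X_n)\le G$. Hence the minimal solution exists, is at most $G$, and is monotone in $X_n$. Thus $X_n$ increases to a nonnegative solution of (1) that is at most $G$, that is, to $G$.
2. Every sequence of column substochastic matrices satisfying (3), when $G$ is stochastic. By induction such a sequence dominates the previous one, and a comparison of column sums gives convergence.
3. Every sequence satisfying (3) that converges to $G$, when $A(z)$ has radius of convergence greater than 1.

Define

$$S_j(X)=\sum_{i>j}X^{i-1-j}A_i,\qquad S(z)=\sum_{j\ge0}z^jS_j(G),\quad |z|<1.$$

The next property belongs to the standard theory of canonical factorizations [2, Chapter 4]. We prove it in order to show that (6) suffices.

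**Lemma 1** *For $0\le t<1$ it holds that $\rho(S(t))<1$.*

**Proof.** If $|z|\le1$ and $\|X\|\le1$, with at least one strict inequality, then

$$(zI-X)\sum_jz^jS_j(X)=A(z)-A(X).$$

In particular,

$$zI-A(z)=(zI-G)(I-S(z)),\qquad|z|<1.\tag{7}$$

Let $\mathbf a>0$ satisfy $A(1)\mathbf a=\mathbf a$. For $0<s<1$ let $G_s$ be the minimal nonnegative solution of $X=sA(X)$. Then $\|G_s\|\le s$, and $G_s$ increases to $G$ as $s\uparrow1$. Taking $z=1$ and $X=G_s$ above, we get

$$(I-G_s)\Big(I-\sum_jS_j(G_s)\Big)\mathbf a=(s^{-1}-1)G_s\mathbf a\ge0 .$$

Since $(I-G_s)^{-1}\ge O$, it follows that $\sum_jS_j(G_s)\mathbf a\le\mathbf a$. Letting $s\uparrow1$ gives $S(t)\mathbf a\le\mathbf a$, whence $\rho(S(t))\le1$.

The function $\rho(S(t))$ is nondecreasing. If it were equal to 1 at some $t_0<1$, then $I-S(t)$ would be singular on $[t_0,1)$. By (7), this contradicts (6). □

Now put

$$M_j(X,X')=\sum_{\ell>j}(X')^{\ell-1-j}A^{(\ell)}(X),\qquad N_j(X)=\sum_{\ell\le j}\ \sum_{i>j-\ell}X^{i+\ell-1-j}A_i^{(\ell)},$$

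where $0\le\ell\le q$. For $|z|<1$ put

$$M(z)=\sum_jz^jM_j(G,G),\qquad N(z)=\sum_jz^jN_j(G),\qquad Q(z)=N(z)(I-M(z))^{-1}.$$

The series $M$ and $N$ have nonnegative coefficients, and $M(z)+N(z)=S(z)$. By Lemma 1, $Q(z)$ is well defined and has nonnegative coefficients. For the methods (2), $Q(\lambda_i)$ is the transpose of the matrix $Q_i$ of [4].

The theorem on regular splittings [14] states that $\rho(C_2C_1^{-1})<1$ whenever $C_2$, $C_1^{-1}$ and $(C_1-C_2)^{-1}$ are nonnegative. Applying it with $C_1=I-M(|z|)$ and $C_2=N(|z|)$, we obtain

$$\rho(Q(z))\le\rho(Q(|z|))<1,\qquad|z|<1.\tag{8}$$

From now on, $\Lambda$ is a proper subset of the spectrum of $G$ which is closed under conjugation and contains every eigenvalue of modulus 1. Let $h$ be the total algebraic multiplicity of its elements. Let $P$ be the spectral projector of $G$ associated with the eigenvalues *not* in $\Lambda$. Taking maxima over these remaining eigenvalues, we set

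$$\theta=\max_{\lambda\notin\Lambda}|\lambda|<1,\qquad r_\Lambda=\max_{\lambda\notin\Lambda}\rho(Q(\lambda))\le\rho(Q(\theta))<1 .$$

Subtracting (3) from $G=\sum_\ell G^\ell A^{(\ell)}(G)$ gives

$$E_{n+1}=\sum_\ell(G^\ell-X_{n+1}^\ell)A^{(\ell)}(X_n)+\sum_{\ell,i}G^\ell(G^i-X_n^i)A_i^{(\ell)} .$$

By the identity $G^i-X^i=\sum_{j<i}G^j(G-X)X^{i-1-j}$, this becomes

$$E_{n+1}=\mathcal M_n(E_{n+1})+\mathcal N_n(E_n),\tag{9}$$

where

$$\mathcal M_n(Y)=\sum_jG^jYM_j(X_n,X_{n+1}),\qquad\mathcal N_n(Y)=\sum_jG^jYN_j(X_n).$$

The rearrangement of the series is legitimate if $O\le X_n\le G$, because its terms are nonnegative. It is also legitimate if $A(z)$ has radius of convergence greater than 1 and $X_n$ is near $G$. For a general admissible sequence we use (9) only after multiplication by $P$, which is justified in the next proof.

**Theorem 2** *Every admissible sequence satisfies*

$$\limsup_n\|PE_n\|^{1/n}\le r_\Lambda .$$

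**Proof.** Let $\mathcal V=\{Y\in\mathbf C^{k\times k}:PY=Y\}$. Fix $t\in(\theta,1)$, so that $\|G^jP\|\le ct^j$. For large $n$, the series defining $N_j(X_n)$ is dominated, uniformly in $j$ and $n$, by $\sum_{\ell,i}\tau^i\|A_i^{(\ell)}\|<\infty$. Hence all the series converge absolutely after multiplication on the left by $P$. Since $P$ commutes with $G$, we obtain

$$PE_{n+1}=\mathcal M_n(PE_{n+1})+\mathcal N_n(PE_n).\tag{10}$$

By dominated convergence, the restrictions of $\mathcal M_n$ and $\mathcal N_n$ to $\mathcal V$ converge to the operators $\mathcal M$ and $\mathcal N$ obtained by replacing $X_n$ and $X_{n+1}$ with $G$.

Choose a matrix $V^t$ whose rows are a basis of the row space of $P$ and such that $V^tG=TV^t$, with $T$ triangular. The rows of $V^tY$ are coordinates on $\mathcal V$. In these coordinates $\mathcal M$ and $\mathcal N$ are block triangular, with diagonal blocks

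$$\mathbf u^t\mapsto\mathbf u^tM(\lambda),\qquad\mathbf u^t\mapsto\mathbf u^tN(\lambda),$$

where $\lambda$ runs over the eigenvalues not in $\Lambda$. Thus $I-\mathcal M$ is invertible on $\mathcal V$, and $\mathcal T=(I-\mathcal M)^{-1}\mathcal N$ has spectral radius $r_\Lambda$.

For large $n$, (10) reads $PE_{n+1}=\mathcal T_n(PE_n)$, where $\mathcal T_n\to\mathcal T$. Given $\epsilon>0$, take a norm on $\mathcal V$ in which $\mathcal T$ has norm less than $r_\Lambda+\epsilon$. The same inequality holds for $\mathcal T_n$ when $n$ is large, and the claim follows. □

Under condition (4) the iteration (2) keeps $(I-P)E_n=O$, and Theorem 2 reduces to (5). An eigenvalue that is shared with less than its full multiplicity also appears on the right of (5), so it can be left out of $\Lambda$. Theorem 2 shows that $PE_n$ obeys the same bound however slowly $(I-P)E_n$ tends to zero.

For $X_0=O$ there is an estimate valid at every step. It applies to the U-based iteration with $p=1$. It applies with $p=q$ to the fastest methods of [3], for which $A^{(\ell)}(z)=A_\ell$ when $\ell<q$.

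**Theorem 3** *Let $1\le p\le q$, and suppose that $A^{(\ell)}(z)$ is constant for $\ell<p$. Then $r_\Lambda\le\theta^p$. If, moreover, $G$ is stochastic, the sequence started from $X_0=O$ satisfies*

$$\|PE_n\|\le\|G^{pn+1}P\|\,\|E_n\|,\qquad n\ge0.$$

**Proof.** We have $N_j(X)=O$ for $j<p$. Hence $Q(\theta)\le(\theta/t)^pQ(t)$ for $\theta<t<1$, and (8) gives $r_\Lambda\le\theta^p$.

For the second claim we construct matrices $C_n\ge O$ such that

$$G^{pn+1}C_n\le E_n,\qquad PG^{pn+1}C_n=PE_n.\tag{11}$$

Take $C_0=I$ and, given $C_n$, define

$$C_{n+1}=\sum_{m\ge0}\mathcal M_n^m\Big(\sum_{j\ge p}G^{j-p}C_nN_j(X_n)\Big).$$

The operators $\mathcal M_n$ and $\mathcal N_n$ preserve nonnegativity and commute with left multiplication by $G$. Iterating (9), we find

$$E_{n+1}\ge\sum_{m\ge0}\mathcal M_n^m\mathcal N_n(E_n)\ge\sum_{m\ge0}\mathcal M_n^m\mathcal N_n(G^{pn+1}C_n)=G^{p(n+1)+1}C_{n+1}.$$

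These inequalities hold for all partial sums. Left multiplication by $G$ preserves column sums, so they also prove that $C_{n+1}$ is finite.

In the coordinates of the previous proof, the diagonal blocks of $\mathcal M_n$ on $\mathcal V$ are bounded entrywise in modulus by $M(\theta)$. Thus $\mathcal M_n$ has spectral radius less than 1 on $\mathcal V$, and (10) yields

$$PE_{n+1}=\sum_{m\ge0}\mathcal M_n^m\mathcal N_n(PG^{pn+1}C_n)=PG^{p(n+1)+1}C_{n+1}.$$

This proves (11). The first relation in (11) gives $\|C_n\|=\|G^{pn+1}C_n\|\le\|E_n\|$, and the second then gives the claim. □

We now show that $r_\Lambda$ cannot, in general, be replaced by a smaller number. The proof adapts the classical construction of the Koenigs function [9].

**Theorem 4** *Consider a method (2), and suppose that $A(z)$ has radius of convergence $\tau_0>1$. Let $\mathcal A$ be one of the following:*

*(a) the affine space of the real matrices $X$ such that $(I-P)X=(I-P)G$;*

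*(b) the space of all real $k\times k$ matrices, provided that $\rho(F'(G))<1$.*

*Then the basin of attraction of $G$ in $\mathcal A$ is open. If $\mathcal B$ is its connected component containing $G$, then*

$$\lim_n\|PE_n\|^{1/n}=r_\Lambda\qquad\text{for almost every }X_0\in\mathcal B .$$

*In case (a), $PE_n=E_n$ for every $n$.*

**Proof.** The map $F$ is holomorphic on the open set where $\rho(X)<\tau_0$ and $I-H(X)$ is nonsingular. This set contains $G$, because $H(G)\le S(0)$. By the basin we mean the set of starting matrices whose orbit stays in this set and tends to $G$.

In case (a), if $X\in\mathcal A$ then $(I-P)X^i=(I-P)G^i$ for every $i$. Therefore

$$(I-P)K(X)=(I-P)G(I-H(G))=(I-P)G(I-H(X)).$$

Thus $F$ preserves $\mathcal A$. Its derivative at $G$ along $\mathcal A$ is the operator $\mathcal T$ of Theorem 2, which has spectral radius $r_\Lambda<1$.

In both cases, then, there are $\beta\in(0,1)$ and a neighborhood $\mathcal U$ of $G$ in the complexification of $\mathcal A$ such that $\|E_n\|\le c\beta^n\|E_0\|$ for $X_0\in\mathcal U$. In particular the basin is open. Below, $c$ denotes constants independent of $n$ and of $X_0\in\mathcal U$.

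By Theorem 2 we may assume $r_\Lambda>0$. Choose an eigenvalue $\lambda\notin\Lambda$ and nonzero vectors $\mathbf w$, $\mathbf x$ such that

$$\mathbf w^tG=\lambda\mathbf w^t,\qquad Q(\lambda)\mathbf x=\mu\mathbf x,\qquad|\mu|=r_\Lambda .$$

By (9), the vectors $\mathbf u_n^t=\mathbf w^tE_n$ satisfy $\mathbf u_{n+1}^t=\mathbf u_n^tQ_n$, where

$$Q_n=\sum_j\lambda^jN_j(X_n)(I-H(X_n))^{-1},\qquad\|Q_n-Q(\lambda)\|\le c\beta^n\|E_0\|.$$

Fix $\sigma$ with $|\mu|<\sigma<|\mu|/\beta$. Since $\rho(Q(\lambda))<\sigma$ and the perturbations are summable, we have $\|\mathbf u_n\|\le c\sigma^n\|E_0\|$. Therefore

$$\mu^{-n}\mathbf u_n^t\mathbf x=\mathbf u_0^t\mathbf x+\sum_{m<n}\mu^{-m-1}\mathbf u_m^t(Q_m-Q(\lambda))\mathbf x$$

converges uniformly on $\mathcal U$ to a holomorphic function

$$\Phi(X_0)=\mathbf w^tE_0\mathbf x+O(\|E_0\|^2).$$

The limit exists on the whole basin and satisfies $\Phi=\mu^{-m}\Phi\circ F^m$ for every $m$. Hence $\Phi$ is real analytic on $\mathcal B$. Its linear part at $G$ is nonzero, because $P$ is real, $\mathbf w^tP=\mathbf w^t$, and $E_0$ may be any matrix $PY$ with $Y$ real.

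It follows that the zeros of $\Phi$ form a null set in $\mathcal B$. If $\Phi(X_0)\ne0$, the identity $\mathbf u_n^t\mathbf x=\mathbf w^tPE_n\mathbf x$ gives $\liminf_n\|PE_n\|^{1/n}\ge|\mu|$. Theorem 2 completes the proof. □

## 3 Correcting the last approximation

It remains to remove the component $(I-P)E_n$ without knowing $P$. Imposing (4) on $X_n$ by an arbitrary correction would in general move an error of order $\|E_n\|$ into the fast components. We avoid this by taking the columns of the correction in an invariant subspace of $X_n$ itself.

Let $\Gamma$ be the positively oriented boundary of a finite union of disjoint closed disks. Suppose that it avoids the spectrum of $G$ and encloses at least one eigenvalue. Denote its length by $|\Gamma|$, and put

$$\kappa=\max_{z\in\Gamma}\|(zI-G)^{-1}\|,\qquad b=\frac{\kappa|\Gamma|}{2\pi},\qquad\Pi_X=\frac1{2\pi\mathrm i}\oint_\Gamma(zI-X)^{-1}dz .$$

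Observe that $1\le\|\Pi_G\|\le b$.

**Lemma 5** *Let $E=G-X$ satisfy $\|E\|\le1/(2\kappa)$. Then $\Pi_X$ is defined and has the same rank as $\Pi_G$. For every matrix $B$ commuting with $G$,*

$$\|B(\Pi_X-\Pi_G)\|\le2b\kappa\|BE\|.$$

**Proof.** The Neumann series gives $\|(zI-X)^{-1}\|\le2\kappa$ on $\Gamma$. The same holds along the segment from $G$ to $X$, so the rank of the projector is constant on this segment. The inequality follows by integrating

$$B\big((zI-X)^{-1}-(zI-G)^{-1}\big)=-(zI-G)^{-1}BE\,(zI-X)^{-1}.\qquad\square$$

Suppose first that $\Lambda\neq\emptyset$ and that the associated spectral data are known. That is, we have an $h\times k$ matrix $W^t$ whose rows are a basis of the row space of $I-P$, and the $h\times h$ matrix $L$ such that $W^tG=LW^t$. In the setting of (4), $W=(\mathbf w_1|\cdots|\mathbf w_h)$ and $L=\mathrm{Diag}(\lambda_1,\dots,\lambda_h)$.

Let $\Gamma$ enclose exactly the eigenvalues in $\Lambda$, so that $\Pi_G=I-P$. Let the columns of $Z$ be a basis of the range of $\Pi_X$, and define

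$$\mathcal C(X)=X+Z(W^tZ)^{-1}(LW^t-W^tX).\tag{12}$$

For $X$ close enough to $G$, the columns of $Z$ span the right invariant subspace of the $h$ eigenvalues of $X$ nearest to $\Lambda$. Thus $\Gamma$ is needed only in the analysis, and (12) is computed from one ordered Schur form of $X$.

**Theorem 6** *Let $\delta=1/(8b^2\kappa)$ and $E=G-X$. If $\|E\|\le\delta$, then $W^tZ$ is nonsingular and*

$$\|G-\mathcal C(X)-PE\|\le\frac{\|E\|}{2\delta}\,\|PE\|.$$

*In particular, $\frac12\|PE\|\le\|G-\mathcal C(X)\|\le\frac32\|PE\|$.*

**Proof.** We have $P\Pi_G=O$ and $\|P\|\le1+b\le2b$. Hence Lemma 5 gives

$$\|P\Pi_X\|\le2b\kappa\|PE\|\le4b^2\kappa\delta=\tfrac12 .$$

If $W^tZ\mathbf y=0$, the vector $\mathbf v=Z\mathbf y$ is fixed by both $P$ and $\Pi_X$. Then $\mathbf v=P\Pi_X\mathbf v$, so that $\mathbf v=0$. Thus $W^tZ$ is nonsingular.

Let $R=Z(W^tZ)^{-1}W^t$, so that $\mathcal C(X)=X+RE$. We have $\Pi_XR=R$. Also $W^tR=W^t$, which means $(I-P)R=I-P$. Therefore

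$$R=I-P+P\Pi_XR,$$

and it follows that $\|R\|\le2b$. Finally,

$$G-\mathcal C(X)=E-RE=PE-P\Pi_XRE,$$

and the last term has norm at most $4b^2\kappa\|PE\|\,\|E\|$. □

Combining this with the theorems of Section 2 gives the main result.

**Corollary 7** *Let $\Lambda\ne\emptyset$, and let $\{X_n\}$ be an admissible sequence for any method (3), for instance the one started from $X_0=O$. Then $\mathcal C(X_n)$ is defined for all large $n$, and*

$$\limsup_n\|G-\mathcal C(X_n)\|^{1/n}\le r_\Lambda<1 .$$

*Under the hypotheses of Theorem 4, the rate equals $r_\Lambda$ for almost every $X_0\in\mathcal B$. If $G$ is stochastic, $X_0=O$, and $p$ is as in Theorem 3, then*

$$\|G-\mathcal C(X_n)\|\le\tfrac32\,\|G^{pn+1}P\|\,\|G-X_n\|\qquad\text{whenever }\|G-X_n\|\le\delta .$$

We now dispense with the knowledge of $W$ and $L$. Suppose that $A(z)$ has radius of convergence greater than 1, and that one of the following holds:

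– $G$ is stochastic, and 1 is a simple eigenvalue and the only one of modulus 1. In this case put $\Lambda_0=\{1\}$, and let $\widetilde X_n$ be the result of applying (12) to $X_n$ for the set $\Lambda_0$, with $W=\mathbf e$ and $L=1$. If $X_n$ is stochastic, then $\widetilde X_n=X_n$.

– $\rho(G)<1$. In this case put $\Lambda_0=\emptyset$ and $\widetilde X_n=X_n$.

Let $\Lambda$ strictly contain $\Lambda_0$, and let $\Gamma$ now enclose exactly the eigenvalues in $\Lambda\setminus\Lambda_0$. Define the *partial Newton step* $\mathcal D(X)=X+\Delta$, where $\Delta$ solves

$$\Delta-\sum_{j\ge0}X^j\Pi_X\Delta\,S_j(X)=\Pi_X\big(A(X)-X\big).\tag{13}$$

With $I$ in place of $\Pi_X$, this would be a step of Newton's method [6].

**Theorem 8** *Under the above assumptions, let $\{X_n\}$ be admissible and fix an integer $s\ge1$. Then $\mathcal D^s(\widetilde X_n)$ is defined for all large $n$, and*

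$$\limsup_n\|G-\mathcal D^s(\widetilde X_n)\|^{1/n}\le\max\{r_\Lambda,\ r_{\Lambda_0}^{2^s}\}.$$

*Since $r_{\Lambda_0}<1$, if $r_\Lambda>0$ the right-hand side equals $r_\Lambda$ as soon as $2^s\ge\log r_\Lambda/\log r_{\Lambda_0}$.*

**Proof.** Let $X$ be near $G$, put $E=G-X$, and write the left-hand side of (13) as $\mathcal L_X(\Delta)$. By the assumption on the radius of convergence, $\mathcal L_X$ is continuous in $X$, and

$$\sum_j\|X\|^j\,\|S_j(X)-S_j(G)\|=O(\|E\|).$$

The operator $\mathcal L_G$ is the identity on $\{Y:\Pi_GY=O\}$. On $\{Y:\Pi_GY=Y\}$ it is block triangular in suitable coordinates, as in Theorem 2, with diagonal blocks $I-S(\lambda)$ for $\lambda\in\Lambda\setminus\Lambda_0$. These blocks are nonsingular by Lemma 1. Hence $\mathcal L_X^{-1}$ exists and is bounded near $G$. Equation (13) also shows that $\Delta=\Pi_X\Delta$.

From $G^i-X^i=\sum_{j<i}X^jEG^{i-1-j}$ we get $A(X)-X=E-\sum_jX^jES_j(G)$. Consequently

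$$\mathcal L_X(\Delta-\Pi_XE)=\sum_jX^j\Pi_XE\,\big(S_j(X)-S_j(G)\big)=O(\|E\|^2).$$

Together with Lemma 5, this gives $\Delta=\Pi_GE+O(\|E\|^2)$.

Put $B=I-\Pi_G$ and $E'=G-\mathcal D(X)=E-\Delta$. Then $BE'=BE-B\Pi_X\Delta$, and $\|B\Pi_X\|=O(\|BE\|)$ by Lemma 5. Thus, near $G$,

$$\|E'\|\le\|BE\|+c\|E\|^2,\qquad\|BE'\|\le2\|BE\|.$$

By induction on $s$, there are a constant $c_s$ and a neighborhood of $G$ on which $\mathcal D^s$ is defined and

$$\|G-\mathcal D^s(X)\|\le c_s\big(\|BE\|+\|E\|^{2^s}\big).\tag{14}$$

We apply (14) to $\widetilde E_n=G-\widetilde X_n$. We have $\limsup_n\|\widetilde E_n\|^{1/n}\le r_{\Lambda_0}$, by Corollary 7 if $\Lambda_0=\{1\}$ and by Theorem 2 if $\Lambda_0=\emptyset$. In view of Theorem 2, it remains to show that $\|B\widetilde E_n\|=O(\|PE_n\|)$.

If $\Lambda_0=\emptyset$, then $B\widetilde E_n=PE_n$. If $\Lambda_0=\{1\}$, the rows of $B-P$ are multiples of $\mathbf e^t$, and $\mathbf e^t\widetilde E_n=0$. Hence

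$$B\widetilde E_n=P\widetilde E_n=PE_n-P\,\Pi^0_{X_n}(\widetilde X_n-X_n),$$

where $\Pi^0$ is the projector associated with a small circle around 1. Since $P\Pi^0_G=O$, Lemma 5 gives $\|P\Pi^0_{X_n}\|=O(\|PE_n\|)$. As $\widetilde X_n-X_n\to O$, the proof is complete. □

Suppose that $\Lambda$ consists of the $h$ eigenvalues of largest modulus, with $|\lambda_h|>|\lambda_{h+1}|$. For large $n$, the projectors required above are then found by sorting the eigenvalues of the current approximation. The integer $h$ is the only spectral input.

Equation (13) can be solved by the Schur technique used for the full Newton step in [11]. Write $\Pi_X=ZU^t$, with $U^tZ=I$ and $T=U^tXZ$ triangular. Then $\Delta=ZC$, where

$$C-\sum_jT^jC\,S_j(X)=U^t(A(X)-X).$$

The rows of $C$ are obtained by substitution from at most $h$ linear systems of size $k$. The matrices $S_j(X)$ are the intermediate results of Horner's rule for $A(X)$. If $A(z)$ is a polynomial of degree $d$, one step therefore costs $O((d+h)k^3)$ operations.

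Both corrections are guaranteed to work only after $X_n$ has entered a neighborhood of $G$, whose size depends on the problem and on $\Lambda$. The sequence started from $O$ always enters this neighborhood, so no hypothesis on the outcome of the iteration is needed. All our statements refer to exact arithmetic, and we make no comparison with quadratically convergent algorithms.

## 4 Examples

The first example shows that the convergence hypothesis of [4, Theorem 2] cannot be dropped, even for the starting matrix proposed in [4, Section 3]. For real $W$, that matrix is

$$X_0=W(W^tW)^{-1}\mathrm{Diag}(\lambda_1,\dots,\lambda_h)W^t=W(W^tW)^{-1}W^tG.\tag{15}$$

Split $k=362$ phases into three classes of sizes $1$, $171$ and $190$. Let $J$ be the $k\times3$ matrix of the indicator vectors of the classes, and let $D=J^tJ$. For a $3\times3$ matrix $x$ put $\psi(x)=JD^{-1}xJ^t$. The map $\psi$ is linear, injective and multiplicative, and it preserves column stochasticity. With $\mathbf e_3=(0,0,1)^t$, set

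$$g=\begin{pmatrix}0.8&0.8&0.8\\0.19&0.09&0.1\\0.01&0.11&0.1\end{pmatrix},\qquad a_2=\tfrac12\mathbf e_3\mathbf e_3^t,\qquad a_0=g-g^2a_2 .$$

Let $A_0=\psi(a_0)$, $A_2=\psi(a_2)$, and $A_i=O$ otherwise.

Since $g^2\mathbf e_3=(0.8,\,0.171,\,0.029)^t$, the matrix $A_0$ is positive, and $A_0+A_2$ is column stochastic. The mean change of level is $-1$ from the first two classes and $0$ from the third. The drift is therefore negative, and $G$ is stochastic [10]. Since $\psi(g)$ is a stochastic solution of (1), minimality gives $G=\psi(g)$. Condition (6) follows from (7), because $\|S(0)\|=\|GA_2\|=\frac12$.

The vector $\mathbf f=(1,9,-10)^t$ satisfies $g\mathbf f=0$. The matrix $G$ has rank 2, and its nonzero eigenvalues are $1$ and $-0.01$. We select these two eigenvalues, so that the columns of $W$ span $\{J\mathbf v:\mathbf v^t\mathbf f=0\}$.

Let $\mathbf y=D^{-1}\mathbf f=(1,\frac1{19},-\frac1{19})^t$, for which $\mathbf y^t\mathbf f=2$. The orthogonal projector onto the range of $W$ is $\psi(I-\frac12\mathbf f\mathbf y^t)$. Hence the natural iteration started from (15) is $X_n=\psi(x_n)$, where

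$$x_0=(I-\tfrac12\mathbf f\mathbf y^t)g,\qquad x_{n+1}=a_0+x_n^2a_2 .$$

Using $g\mathbf f=0$, we find by induction that $x_n=g-t_n\mathbf f\mathbf e_3^t$ for $n\ge1$, with

$$t_1=\tfrac14\mathbf y^tg^2\mathbf e_3=\tfrac14\Big(0.8+\frac{0.142}{19}\Big)>0.2,\qquad t_{n+1}=t_n(0.05+5t_n).$$

Thus $t_{n+1}>1.05\,t_n$, and $\|X_n\|\to\infty$.

Now use the same two eigenpairs at the end, after iterating from $X_0=O$. In this example $PE_0=PG=O$, so (10) gives $PE_n=O$ for every $n$. By Theorem 6, $\mathcal C(X_n)=G$ for all large $n$.

The second example is null recurrent. Let $2A_0$ and $2A_2$ be column stochastic, with $A_0$ positive and $k\ge2$, and let $A_i=O$ otherwise. Condition (6) holds as before. For the U-based iteration started from $O$, induction gives $\mathbf e^tX_n=\frac n{n+1}\mathbf e^t$. Hence $G$ is stochastic, and the convergence is sublinear:

$$\|G-X_n\|=\frac1{n+1}.$$

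Since $G$ is positive, 1 is its only eigenvalue of modulus 1. For every set $\Lambda$ as in Section 2, Corollary 7 gives

$$\|G-\mathcal C(X_n)\|\le\frac{3\,\|G^{n+1}P\|}{2(n+1)}\qquad\text{for }n+1\ge8b^2\kappa .$$

The corrected approximations therefore converge geometrically, at a rate no larger than the largest modulus of the eigenvalues left out of $\Lambda$.
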